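# Online Defense Against Adaptive Reward Poisoning: A Counterexample and a Short Proof of the Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Nika, Singla and Radanovic (2023), which bounds the regret of the defense algorithm *OMDUCB-DARP* in stochastic environments. We cannot give a simpler proof of that theorem, because it is false as stated. First, we show that every learner has regret $\Omega(\sqrt{T\log(D/\delta)})$ with probability greater than $\delta$ on some instance with $D$ defense parameters and a fixed attacker, where the theorem promises $O(\log T)$. We then give a short proof of a corrected bound for the same algorithm, which matches this lower bound. Furthermore, we recover the advertised fast rates under a gap condition. Finally, we exhibit a single $2\times2$ instance on which the algorithm has regret $\Omega(\sqrt T)$ against Optimistic Hedge, so instance-dependent constants cannot restore the original statement.

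## 1 INTRODUCTION

A reinforcement learning agent trained on poisoned rewards can be steered toward a policy of the attacker's choosing. Defenses usually have a parameter whose best value depends on the attack. Nika, Singla and Radanovic (2023), henceforth NSR, proposed to learn this parameter online.

Their main result, Theorem 3, treats i.i.d. rewards. It asserts that the regret of OMDUCB-DARP is governed by the movement of the attacker's strategy, and that reward noise adds only a term logarithmic in the horizon $T$. Their Corollary 1 deduces the rates $O(\log T)$, $\tilde O(T^{1/4})$ and $\tilde O(T^{1/3})$ for three kinds of attacker.

However, noise is costly even when the attacker never moves. Two defense parameters whose mean costs differ by about $T^{-1/2}$ cannot be reliably distinguished in $T$ rounds, and choosing the wrong one costs about $\sqrt T$. We make this obstruction precise within NSR's model and determine what their algorithm does guarantee. Their other results are outside our scope.

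### 1.1 Our Contributions

- We disprove NSR's Theorem 3. No learner satisfies its bound (Theorem 1 and Corollary 1). We also locate the invalid step in its proof.
- We prove a corrected bound for the unchanged algorithm, against any attacker and for any step size (Theorem 2). The confidence bonus cancels from the update, so the proof reduces to one telescoping inequality and one use of Jensen's inequality. It needs no confidence sequence and no relation between the players' step sizes.
- We show that the fast rates hold when one defense parameter is better than the others by a fixed margin (Proposition 1).
- Finally, we show that without a margin the original bound fails by a polynomial factor on one instance that does not depend on $T$ (Proposition 2).

### 1.2 Other Related Work

**Lower bounds in stochastic environments.** The $\sqrt T$ barrier for prediction with expert advice is classical (Cesa-Bianchi and Lugosi, 2006). Theorem 1 embeds the usual Bernoulli instances, as in Mourtada and Gaïffas (2019, Proposition 2), in the poisoning model. Its proof is a second-moment testing argument of a standard kind (see Guntuboyina, 2011). We know of no earlier account of the conflict with NSR's theorem.

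**Optimistic learning and learning in games.** Optimistic Mirror Descent and its regret bound, our Lemma 1, are due to Chiang et al. (2012) and Rakhlin and Sridharan (2013a,b). We reprove the lemma in compressed form and claim no new idea there. The closest result to Theorem 2 is by Sachs et al. (2022), who bound the expected regret of a different optimistic algorithm by a variation term plus an unavoidable noise term of order $\sqrt T$. Proposition 1 uses the self-bounding technique (e.g., Gaillard et al., 2014).

The closest work to Proposition 2 is by Maiti et al. (2023). They prove $\sqrt T$ lower bounds in $2\times2$ games against adversarial opponents, including for a learner that plays the equilibrium of the empirical matrix. In our example the opponent runs a slowly moving no-regret algorithm. Our proof adds the regrets of the two players, as in Freund and Schapire (1999).

## 2 PROBLEM SETUP

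This section fixes the model and recalls the algorithm and the statement under study.

### 2.1 Preliminaries

Fix a finite discounted MDP with rewards in $[0,1]$, and let $\rho(\pi,R)\in[0,1]$ be the normalized return of policy $\pi$ under reward vector $R$. Our examples have one state, in which case $\rho(\pi,R)=\sum_a\pi(a)R(a)$.

An attack $\mathcal A$ maps a true reward $\overline R$ and a parameter $\epsilon\in\mathcal E$ to a poisoned reward, with the aim of inducing a target policy $\pi_\dagger$. A defense $\mathcal D$ maps the poisoned reward and a parameter $\theta\in\Theta$ to a policy. Let $E=|\mathcal E|$ and $D=|\Theta|$. Logarithms are natural.

We use two standard probabilistic facts.

- *Hoeffding's lemma* (Hoeffding, 1963): if $X\in[0,1]$, then $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for all real $\lambda$.
- *Ville's inequality* (Ville, 1939), needed only for Proposition 1: a nonnegative supermartingale that starts at $1$ ever reaches $c>0$ with probability at most $1/c$.

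### 2.2 Interaction Between Attacker And Defender

The true rewards $\overline R_1,\overline R_2,\dots$ are i.i.d. They define the cost matrices

$$\overline G_t[\epsilon,\theta]=1-\rho\big(\mathcal D(\mathcal A(\overline R_t,\epsilon),\theta),\overline R_t\big),\qquad G=\mathbb E\,\overline G_t .$$

In round $t$, the defender and attacker use mixed strategies $x_t$ on $\Theta$ and $y_t$ on $\mathcal E$. These are $\phi_t^{\mathcal D}$ and $\phi_t^{\mathcal A}$ in NSR. The defender then observes $y_t$ and $\overline R_t$, and hence $\overline G_t$. The regret, in the form of NSR's Equation (9), and the attacker's movement are

$$Reg(T)=\max_u\sum_{t=1}^T\langle x_t-u,G^\top y_t\rangle,\qquad V=\sum_{t=2}^T\|y_t-y_{t-1}\|_1^2 .$$

All optimization over strategies is over the probability simplex.

Let $f$ be continuous, $1$-strongly convex with respect to $\|\cdot\|_1$ on the simplex, and differentiable at the iterates below. Its Bregman divergence satisfies $\mathcal B(u,w)\ge\frac12\|u-w\|_1^2$. Put $F=\max f-\min f$.

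Set $\widetilde G_1=\widehat G_1=0$. For $t\ge2$, let $\widetilde G_t$ be the average of $\overline G_1,\dots,\overline G_{t-1}$, and obtain $\widehat G_t$ by adding the bonus $\sqrt{\log(\pi^2ED/(3\delta))/(2(t-1))}$ to every entry. OMDUCB-DARP with step size $\eta$ starts at $x_1=z_1=\arg\min f$ and updates

$$z_{t+1}=\arg\min_u\ \eta\langle u,\widehat G_t^\top y_t\rangle+\mathcal B(u,z_t),\qquad x_{t+1}=\arg\min_u\ \eta\langle u,\widetilde G_{t+1}^\top y_t\rangle+\mathcal B(u,z_{t+1}).\tag{1}$$

**Claim** (NSR, Theorem 3). *Let $\eta\le\eta^{\mathcal A}\le1$, where $\eta^{\mathcal A}$ is the attacker's step size. For every attack, defense, horizon $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$Reg(T)\le\eta^{\mathcal A}+\eta^{\mathcal A}V+\frac{f_{max}}{\eta}+\frac{\eta^{\mathcal A}}2\log\frac{\pi^2ED}{3\delta}\,\log T.\tag{2}$$

NSR define $f_{max}$ as $\max f$ in their main text and as $F$ in their appendix. Our counterexamples cover both definitions.

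## 3 THE COST OF LEARNING THE DEFENSE PARAMETER

We first refute the Claim and then state its replacement. The proofs are in Section A of the appendix.

### 3.1 A Lower Bound For Every Learner

**Theorem 1.** *Let $D\ge2$, $\delta\in(0,1/4]$ and $T\ge\log(D/(4\delta))$. There are a one-state MDP, an attack with $E=1$ and a defense with $D$ parameters such that every learner, under some i.i.d. reward distribution, satisfies*

$$\mathbb P\left(Reg(T)\ge\frac18\sqrt{T\log\frac D{4\delta}}\right)>\delta .$$

**Corollary 1.** *The Claim is false, and it remains false if OMDUCB-DARP is replaced by any other learner.*

When $E=1$, the fixed attacker, Hedge and Optimistic Hedge coincide. Hence none of the three rates in NSR's Corollary 1 holds uniformly over instances. The version of the Claim in their appendix assumes Optimistic Hedge and gives $O(T^{1/3})$ at step sizes $T^{-1/3}$, so it fails as well.

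**Remark 1.** *After their Equation (9), NSR use the entrywise inequality $G\le\widehat G_t$ to infer*

$$\langle z_{t+1}-u,G^\top y_t\rangle\le\langle z_{t+1}-u,\widehat G_t^\top y_t\rangle .$$

*This does not follow, since $z_{t+1}-u$ has coordinates of both signs. It fails, for example, if $z_{t+1}-u=(-\frac12,\frac12)$ and $(\widehat G_t-G)^\top y_t=(\beta,0)$ with $\beta>0$. Separately, the union bound in their Lemma 3 sums a constant over all $t$. That second error could be repaired at a logarithmic cost, but the first cannot.*

### 3.2 The Corrected Bound For OMDUCB-DARP

The bonus adds the same number to $\langle u,\widehat G_t^\top y_t\rangle$ for every $u$ in the simplex, so it has no effect on (1). The algorithm is therefore ordinary Optimistic Mirror Descent on the estimated costs. Write

$$\Gamma=1+\frac F\eta+\frac{\eta V}8,\qquad L=\log\frac{2ED}\delta .$$

**Theorem 2.** *For every attack, defense, attacker strategy, horizon $T$ and step size $\eta>0$, OMDUCB-DARP always satisfies*

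$$\max_u\sum_{t=1}^T\langle x_t-u,\widetilde G_t^\top y_t\rangle\le\frac F\eta+\frac{\eta V}8.\tag{3}$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$Reg(T)\le\Gamma+\sqrt{8TL}.\tag{4}$$

By (3), the right-hand side of (2), with $f_{max}=F$, does bound the regret measured on the *estimated* costs. The last term of (4) is the price of passing to the true costs.

**Remark 2.** *Take $E=1$, $\eta=1$ and negative entropy as the regularizer, so that $\Gamma=1+\log D$. Then (4) matches Theorem 1 up to an absolute constant, jointly in $T$, $D$ and $\delta$, throughout the range of that theorem.*

## 4 FAST RATES ON FIXED INSTANCES

The reward distribution in Theorem 1 depends on $T$. We now ask whether fast rates survive when constants may depend on the instance. Table 1 collects the answers, and the proofs are in Section B of the appendix.

| Attacker | Step sizes | Rate given by (2) | Without a gap | With a fixed gap |
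|---|---|---|---|---|
| Fixed | $1$ | $O(\log T)$ | $\Theta(\sqrt T)$ in the worst case | $O(1)$ |
| Hedge | $T^{-1/4}$ | $O(T^{1/4})$ | $\Theta(\sqrt T)$ in the worst case | $O(T^{1/4})$ |
| Optimistic Hedge | $T^{-1/4}$ | $O(T^{1/4})$ | $\Theta(\sqrt T)$ in expectation on one instance | $O(T^{1/4})$ |

Table 1: Dependence of the regret of OMDUCB-DARP on $T$.

**With A Gap.** If one parameter is always best by a margin, the estimation error eventually stops mattering.

**Proposition 1.** *Suppose there are $\theta^*\in\Theta$ and $\Delta>0$ such that $(G^\top y_t)(\theta)\ge(G^\top y_t)(\theta^*)+\Delta$ for all $t$ and all $\theta\ne\theta^*$. Then, with probability at least $1-2\delta$, OMDUCB-DARP satisfies*

$$Reg(T)\le2\Gamma+16L/\Delta .$$

For a fixed attacker with a unique best response, $\eta=1$ thus gives constant regret. Hedge and Optimistic Hedge, with costs in $[0,1]$ and step size $\eta\le1$, change each probability by a factor of at most $e^{3\eta}$ per round. Hence $V=O(\eta^2T)$, and $\eta=T^{-1/4}$ gives regret $O(T^{1/4})$.

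**Without A Gap.** A learning attacker can keep the defender close to indifference, where the estimation error continues to matter.

**Proposition 2.** *There is an instance with $E=D=2$, independent of $T$ and $\eta$, with the following property. Let the attacker run Optimistic Hedge and the defender run OMDUCB-DARP with negative entropy, both with step size $\eta\in(0,1]$. Put $b=3/\eta+\eta^3T$. Then, for $T\ge2$,*

$$4\,\mathbb E\,Reg(T)\ge\sqrt{(T-1)/3}-9b-2-2\log T .$$

At $\eta=T^{-1/4}$, this gives $\mathbb E\,Reg(T)\ge\sqrt T/7$ for large $T$. On the other hand, the iterates do not depend on $\delta$ and $Reg(T)\le T$, so (2) with $\delta=1/T$ would give $\mathbb E\,Reg(T)=O(T^{1/4})$. The Claim therefore stays false when its right-hand side is multiplied by any instance-dependent constant and any power of $\log T$.

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

We showed that the stated guarantee for OMDUCB-DARP cannot hold, and replaced it with a bound that has a short proof. The corrected noise term is of order $\sqrt T$ in general and is constant under a gap. We have not determined whether its dependence on $E$ is necessary. It would also be interesting to know whether Proposition 2 has an analogue for an attacker that runs plain Hedge.

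## References

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. In *COLT*, 2012.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *COLT*, 2014.

A. Guntuboyina. Lower bounds for the minimax risk using $f$-divergences, and applications. *IEEE Transactions on Information Theory*, 2011. arXiv:1002.0042.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

A. Maiti, K. Jamieson, and L. J. Ratliff. On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233, 2023.

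J. Mourtada and S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. *Journal of Machine Learning Research*, 20, 2019. arXiv:1809.01382.

A. Nika, A. Singla, and G. Radanovic. Online defense strategies for reinforcement learning against adaptive reward poisoning. In *AISTATS*, PMLR 206:335–358, 2023.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013a. arXiv:1208.3728.

A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. In *NeurIPS*, 2013b. arXiv:1311.1869.

S. Sachs, H. Hadiji, T. van Erven, and C. Guzmán. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. arXiv:2202.07554, 2022.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

# Appendix

## A PROOFS OF RESULTS IN SECTION 3

### A.1 Proof Of Theorem 1

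**Statement.** *For $D\ge2$, $\delta\le1/4$ and $T\ge\log(D/(4\delta))$, every learner has regret at least $\frac18\sqrt{T\log(D/(4\delta))}$ with probability greater than $\delta$ on one of the instances below.*

*Proof.* Take one state with actions $a_\dagger,a_1,\dots,a_D$. The attack has one parameter and always outputs the reward vector that is $1$ at the target $a_\dagger$ and $0$ elsewhere. The defense with parameter $j\in\{1,\dots,D\}$ plays $a_j$. Put

$$\Delta=\frac14\sqrt{\frac{\log(D/(4\delta))}T}\le\frac14 .$$

Under $\mathbb P_i$, the true reward of $a_\dagger$ is $0$. The other rewards are independent Bernoulli variables, with mean $\frac12+\Delta$ for $a_i$ and mean $\frac12$ otherwise. We regard $\mathbb P_i$ as the joint law of the $T$ reward vectors and the learner's independent random seed. Under $\mathbb P_i$,

$$Reg(T)=\Delta\sum_{t=1}^T(1-x_t(i)).$$

Thus $Reg(T)<\Delta T/2$ exactly on the event $C_i=\{\sum_tx_t(i)>T/2\}$, and $\Delta T/2$ is the threshold in the statement.

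Suppose that $\mathbb P_i(C_i)\ge1-\delta$ for every $i$. The events $C_i$ are disjoint, so some $j\ne1$ has $\mathbb P_1(C_j)\le\delta/(D-1)\le2\delta/D$.

Let $\Lambda=d\mathbb P_j/d\mathbb P_1$. In each round, action $a_j$ contributes a factor $1+4\Delta^2$ to $\mathbb E_1\Lambda^2$, and action $a_1$ contributes $(1-4\Delta^2)^{-1}$. Therefore

$$\mathbb E_1\Lambda^2=\left(\frac{1+4\Delta^2}{1-4\Delta^2}\right)^T\le(1+16\Delta^2)^T\le\frac D{4\delta}.$$

The Cauchy–Schwarz inequality now gives a contradiction:

$$\frac9{16}\le\mathbb P_j(C_j)^2=\big(\mathbb E_1[\Lambda\mathbf 1_{C_j}]\big)^2\le\frac D{4\delta}\cdot\frac{2\delta}D=\frac12 .\qquad\square$$

### A.2 Proof Of Corollary 1

**Statement.** *No learner satisfies the Claim.*

*Proof.* Take $E=1$, $D=2$, $\delta=1/4$, $T=10^8$, $\eta=\eta^{\mathcal A}=1$ and $f(u)=\|u\|_2^2$. On all of $[0,1]^2$, this $f$ is $1$-strongly convex with respect to $\|\cdot\|_1$ and takes values in $[0,2]$. Since $V=0$, the right-hand side of (2) is at most

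$$3+\tfrac12\log(8\pi^2/3)\log10^8<34 .$$

By Theorem 1, on some instance $Reg(T)\ge1250\sqrt{\log2}>1000$ with probability greater than $1/4$. The regret is nonnegative there, so its expectation exceeds $250$. The Claim therefore also fails if it is read as a bound on the expectation. $\square$

### A.3 Proof Of Theorem 2

**Statement.** *OMDUCB-DARP always satisfies (3), and $Reg(T)\le\Gamma+\sqrt{8TL}$ with probability at least $1-\delta$.*

We use one deterministic lemma and one probabilistic lemma.

**Lemma 1** (Chiang et al., 2012; Rakhlin and Sridharan, 2013a,b). *Let $g_t,m_t$ be arbitrary vectors and let $z_1=\arg\min f$. Suppose that $z_{t+1}$ minimizes $H_t(u)=\eta\langle u,g_t\rangle+\mathcal B(u,z_t)$ and $x_t$ minimizes $K_t(u)=\eta\langle u,m_t\rangle+\mathcal B(u,z_t)$. Then, for every $u$ and $n$,*

$$\sum_{t=1}^n\langle x_t-u,g_t\rangle\le\frac F\eta+\frac\eta2\sum_{t=1}^n\|g_t-m_t\|_\infty^2 .$$

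*Proof.* If $h-f$ is affine and $w$ minimizes $h$, first-order optimality gives

$$h(u)=h(w)+\langle\nabla h(w),u-w\rangle+\mathcal B(u,w)\ge h(w)+\mathcal B(u,w).$$

Taking $h=f$ shows that $\mathcal B(u,z_1)\le F$. Taking $h=H_t$ and then $h=K_t$ gives

$$\begin{aligned}
H_t(u)-\mathcal B(u,z_{t+1})&\ge H_t(z_{t+1})=K_t(z_{t+1})+\eta\langle z_{t+1},g_t-m_t\rangle\\
&\ge\eta\langle x_t,m_t\rangle+\tfrac12\|z_{t+1}-x_t\|_1^2+\eta\langle z_{t+1},g_t-m_t\rangle\\
&=\eta\langle x_t,g_t\rangle+\tfrac12\|z_{t+1}-x_t\|_1^2+\eta\langle z_{t+1}-x_t,g_t-m_t\rangle\\
&\ge\eta\langle x_t,g_t\rangle-\tfrac{\eta^2}2\|g_t-m_t\|_\infty^2 .
\end{aligned}$$

The last step uses Hölder's inequality and completes the square. The left-hand side equals $\eta\langle u,g_t\rangle+\mathcal B(u,z_t)-\mathcal B(u,z_{t+1})$, so summing over $t$ proves the lemma. $\square$

Let $d_n=\max_{\epsilon,\theta}|\widetilde G_{n+1}[\epsilon,\theta]-G[\epsilon,\theta]|$ be the estimation error after $n$ samples.

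**Lemma 2.** *For each $m\ge1$, with probability at least $1-\delta$, we have $\sum_{n=1}^md_n\le\sqrt{2mL}$.*

*Proof.* Hoeffding's lemma, summed over the $ED$ entries and two signs, gives $\mathbb Ee^{\lambda\sqrt n\,d_n}\le2ED\,e^{\lambda^2/8}$ for $\lambda>0$. Let $c=\sum_{n\le m}n^{-1/2}\le2\sqrt m$. Then $U=c^{-1}\sum_{n\le m}d_n$ is a convex combination of the variables $\sqrt n\,d_n$. By Jensen's inequality, $\mathbb Ee^{\lambda U}\le2ED\,e^{\lambda^2/8}$ as well. Markov's inequality with $\lambda=\sqrt{8L}$ gives $\mathbb P(U>\sqrt{L/2})\le2ED\,e^{-L}=\delta$. $\square$

*Proof of Theorem 2.* Since the bonus cancels from (1), Lemma 1 applies with $g_t=\widetilde G_t^\top y_t$ and $m_t=\widetilde G_t^\top y_{t-1}$, where $g_1=m_1=0$. For $t\ge2$, the coordinates of $y_t-y_{t-1}$ sum to zero and the entries of $\widetilde G_t$ lie within $\frac12$ of $\frac12$. Hence $\|g_t-m_t\|_\infty\le\frac12\|y_t-y_{t-1}\|_1$, which proves (3).

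Replacing $\widetilde G_t$ by $G$ changes the first summand in (3) by at most $1$, and each later summand by at most $d_{t-1}\|x_t-u\|_1$. Thus, for all $u$ simultaneously,

$$\sum_{t=1}^T\langle x_t-u,G^\top y_t\rangle\le\Gamma+\sum_{t=2}^Td_{t-1}\|x_t-u\|_1 .\tag{5}$$

Since $\|x_t-u\|_1\le2$, Lemma 2 gives (4). $\square$

## B PROOFS OF RESULTS IN SECTION 4

### B.1 Proof Of Proposition 1

**Statement.** *If $\theta^*$ is best by a margin $\Delta$ in every round, then $Reg(T)\le2\Gamma+16L/\Delta$ with probability at least $1-2\delta$.*

*Proof.* The optimal comparator $u$ is the point mass at $\theta^*$. Put $w_t=1-x_t(\theta^*)=\frac12\|x_t-u\|_1\in[0,1]$. The gap gives $Reg(T)\ge\Delta\sum_tw_t$. Subtracting this from twice (5), we obtain

$$Reg(T)\le2\Gamma+\sum_{t=2}^T(4d_{t-1}-\Delta)w_t\le2\Gamma+\sum_{n\ge1}\max\{4d_n-\Delta,0\}.$$

Let $m=\lfloor8L/\Delta^2\rfloor$. Fix a matrix entry and a sign, and let $M_n$ be the corresponding signed, centered sum of the first $n$ samples. By Hoeffding's lemma, $\exp(\Delta M_n-n\Delta^2/8)$ is a supermartingale starting at $1$. If $M_n>n\Delta/4$ for some $n>m$, it exceeds $e^L$.

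Ville's inequality and a union bound over the $2ED$ choices show that, with probability at least $1-\delta$, we have $4d_n\le\Delta$ for all $n>m$. By Lemma 2, with probability at least $1-\delta$, the terms with $n\le m$ sum to at most $4\sqrt{2mL}\le16L/\Delta$. $\square$

### B.2 Proof Of Proposition 2

**Statement.** *On the instance below, $4\,\mathbb E\,Reg(T)\ge\sqrt{(T-1)/3}-9b-2-2\log T$, where $b=3/\eta+\eta^3T$.*

*Proof.* Let $\mathcal E=\Theta=\{-1,+1\}$, and let $\xi_1,\xi_2,\dots$ be independent uniform signs. There is one state, with four actions whose true rewards are

$$\overline R_t(a_\dagger)=0,\qquad\overline R_t(a_0)=1,\qquad\overline R_t(a_\theta)=(1-\theta\xi_t)/2\quad(\theta=\pm1).$$

The attack outputs reward $(3+\epsilon)/4$ at $a_\dagger$ and $0$ elsewhere, so the poisoned reward determines $\epsilon$. The defense puts probability $\frac12$ on $a_\theta$. It puts the other half on $a_\dagger$ if $\theta=\epsilon$, and on $a_0$ otherwise. Then

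$$\overline G_t[\epsilon,\theta]=\frac12+\frac{\theta(\epsilon+\xi_t)}4 .$$

The attacker's cost is $\frac12\|\pi-\pi_\dagger\|_1=(3-\theta\epsilon)/4$, which is the cost in NSR's Section 5 with $\lambda=0$.

Let $p_t$ and $q_t$ be the means of $x_t$ and $y_t$, and let $s_t$ be the average of $\xi_1,\dots,\xi_{t-1}$. Set $p_0=q_0=s_1=0$. Both players start from the uniform distribution, so $p_1=q_1=0$. With sums over $1\le t\le n$, define

$$X_n=\sum p_t,\quad Y_n=\sum q_t,\quad Z_n=\sum s_t,\quad W_n=\sum p_tq_t,\quad N_n=\sum p_ts_t .$$

In this notation, $4\,Reg(T)=W_T+|Y_T|$.

First, we apply Lemma 1 to both players, with $f$ the negative entropy and $F=\log2$. Up to additive constants, the defender has $g_t(\theta)=\theta(q_t+s_t)/4$ and $m_t(\theta)=\theta(q_{t-1}+s_t)/4$. Optimistic Hedge is the same scheme with $g_t(\epsilon)=-\epsilon p_t/4$ and $m_t(\epsilon)=-\epsilon p_{t-1}/4$. Explicitly,

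$$p_t=-\tanh\frac{\eta(Y_{t-1}+Z_{t-1}+q_{t-1}+s_t)}4,\qquad q_t=\tanh\frac{\eta(X_{t-1}+p_{t-1})}4 .$$

In particular, $p_t$ and $X_t$ are functions of $\xi_1,\dots,\xi_{t-1}$. From round $t-1$ to round $t\ge2$, the two arguments of $\tanh$ change by $\eta(2q_{t-1}-q_{t-2}+s_t)/4$ and $\eta(2p_{t-1}-p_{t-2})/4$. Hence $|p_t-p_{t-1}|\le\eta$ and $|q_t-q_{t-1}|\le\eta$, so both players have $\|g_t-m_t\|_\infty\le\eta/4$. For every $n\le T$, Lemma 1 gives

$$|X_n|-W_n\le b,\qquad W_n+N_n+|Y_n+Z_n|\le b .$$

The first inequality implies $W_T\ge-b$, and the sum of the two is

$$|X_n|+|Y_n+Z_n|\le2b-N_n .\tag{6}$$

It follows that

$$4\,Reg(T)\ge-b+|Z_T|-|Y_T+Z_T|\ge|Z_T|+N_T-3b .\tag{7}$$

Next, we show that $\mathbb EN_T$ is small. For $t\ge2$ we have $\|s_t\|_{L^2}=(t-1)^{-1/2}$, and so $\|N_t\|_{L^2}\le2\sqrt{t-1}$. By (6) and the Cauchy–Schwarz inequality,

$$|\mathbb E[X_ts_t]|\le\frac{2b}{\sqrt{t-1}}+2 .$$

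Summation by parts gives $N_T=X_Ts_T+\sum_{t=2}^{T-1}X_t(s_t-s_{t+1})$. Moreover, $\mathbb E[s_t-s_{t+1}\mid\xi_1,\dots,\xi_{t-1}]=s_t/t$. Therefore

$$|\mathbb EN_T|\le2b+2+\sum_{t=2}^{T-1}\left(\frac{2b}{t\sqrt{t-1}}+\frac2t\right)\le6b+2+2\log T,\tag{8}$$

where we used $\frac1{t\sqrt{t-1}}\le\frac2{\sqrt{t-1}}-\frac2{\sqrt t}$.

Finally, $Z_T=\sum_{k=1}^{T-1}c_k\xi_k$ with $c_k=\sum_{n=k}^{T-1}1/n$. Since $\sum_kc_k=T-1$, we have $\mathbb EZ_T^2=\sum_kc_k^2\ge T-1$. Expanding the fourth power gives $\mathbb EZ_T^4\le3(\mathbb EZ_T^2)^2$. Hölder's inequality then yields

$$\mathbb E|Z_T|\ge\frac{(\mathbb EZ_T^2)^{3/2}}{(\mathbb EZ_T^4)^{1/2}}\ge\sqrt{\frac{T-1}3}.$$

Taking expectations in (7) and applying (8) completes the proof. $\square$
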